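# One synapse per response: exact $L^0$ minimization for threshold-linear neurons with Gaussian inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

Economy of wiring is a natural principle for predicting connectivity from activity, but the sparsest network that produces given responses is hard to compute. Consider a threshold-linear neuron without bias that has $N$ candidate inputs. It must give prescribed positive responses to $C$ patterns and stay silent for $S$ others. Generically it needs at least $C$ synapses. Biswas et al. asked how reliably this bound can be reached, and how the result compares with $L^1$ minimization.

We study these questions for independent Gaussian inputs and responses prescribed independently of them, as $N\to\infty$ with $C\ge(\ln N)^2$ and $N-C\to\infty$. When $S$ is at most a small constant times $C\ln(N/C)$, a polynomial-time algorithm finds a network with exactly $C$ synapses with probability close to one. This order is optimal at every density $C/N$. At both extremes we determine the sharp threshold and attain it in polynomial time. When $C/N\to0$ it is $S\sim C\log_2(N/C)$, and the result extends to patterns with a known, well-conditioned covariance. When $N-C\le N/\ln N$ it is $S\sim2(N-C)$, and it is attained by deleting synapses according to their $Q$-critical values for a suitably centered cost. By contrast, whenever $C+S\le N$, the number of synapses used by $L^1$ minimization has exactly the law $C+\mathrm{Binomial}(S,1/2)$.

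## I. Introduction

Many patterns of synaptic connectivity can produce the same neuronal activity, so predicting structure from function requires a further principle. Biswas and Fitzgerald [1] described all weight vectors that give a threshold-linear neuron a prescribed set of responses. Each positive response imposes an equality, and each silent response imposes an inequality. Biswas, Li, Chalyshkan, Kubo and Fitzgerald [2] showed how to minimize any quadratic cost $Q$ over this solution space. They also assigned each synapse a $Q$-critical value, the least cost at which that synapse can be absent.

Their paper ends with the cost that this theory does not cover: the number of synapses, or $L^0$ loss. With $N$ inputs and $C$ positive responses, the solution space has $N-C$ flexible dimensions. One may hope to spend each of them on removing a synapse, so that silent responses would need no wiring at all. In preliminary experiments with random patterns, they often achieved this by deleting synapses with low critical values. They left open how reliably it can be done, and whether a geometric method can outperform $L^1$ minimization.

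Existing theories address neighboring problems. $L^0$ minimization is NP-hard in general [3]. Compressed sensing, including its threshold-linear version, concerns responses generated by a hidden sparse weight vector [4,5]. The capacity of a perceptron with optimally chosen inputs has been studied by the replica method [6,7]. That problem has inequalities only, and its replica-symmetric solution is unstable [7].

The equalities make our problem rigid. Once $C$ inputs are chosen, their weights are fixed by inverting a square random matrix, and nothing is left to adjust for the $S$ inequalities. We show that all $N-C$ synapses can nevertheless be removed efficiently, for a number of silent responses of the largest possible order.

Three ideas underlie the proofs. First, deleting the synapse with the lowest $Q$-critical value never reverses the sign of another synapse, provided that the inequalities remain slack. This confines the whole elimination process to one cell of a hyperplane arrangement.

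Second, one input can do two jobs. It can be selected for its activity in the silent patterns, and later supply a degree of freedom for the equalities.

Third, the remaining error can be removed exactly, by rounds that halve the number of unsolved equalities and shrink the error faster than refitting amplifies it.

Several ingredients come from earlier work.

- Without inequalities, the elimination rule is the Optimal Brain Surgeon [8].
- Our selection rule discretizes Föllmer's drift [9,10]. Related sequential or stochastic-control methods appear in lossy compression [11], projection pursuit [12] and the binary perceptron [13].
- Our final rounds combine orthogonal matching pursuit [14] with the multiscale repair of Kim and Roche [15].
- The sign-flipping argument for $L^1$ comes from the average-case theory of linear programs [16].

Section II gives a small example and Section III states the results. Section IV rewrites the solution space and proves the impossibility statements. Section V treats $L^1$ minimization. Sections VI and VII construct minimal networks in the dense and sparse limits, and Section VIII extends the construction to all densities. The Appendix lists the standard facts that we use.

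## II. A simple illustrative problem

Take two inputs and two patterns. The neuron must respond at rate $1$ to the pattern $(2,1)$ and stay silent for the pattern $(1,-1)$. The solution space is the ray
$$2w^1+w^2=1,\qquad w^1\le w^2 .$$
Two points of the line use a single synapse. The point $(0,1)$ is a solution, whereas $(1/2,0)$ violates the inequality.

Along the line, the $L^1$ norm decreases toward the forbidden point. The $L^1$ minimizer therefore stops at the boundary point $(1/3,1/3)$. It holds the silent pattern exactly at threshold and pays an extra synapse for doing so. If we reverse the sign of the silent pattern, the $L^1$ minimizer becomes $(1/2,0)$ and the extra synapse disappears.

Both features persist in high dimension. A minimal network generically lies strictly inside all the inequalities, while $L^1$ minimization activates each inequality with probability one half.

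## III. General problem

The neuron responds to a pattern $x^\mu\in\mathbb R^N$ at rate $\max(x^\mu\cdot w,0)$. Collect the $C\ge1$ patterns with positive responses as the rows of $X_{\mathcal C}$, and the $S$ silent patterns as the rows of $X_{\mathcal S}$. The solution space is
$$X_{\mathcal C}w=y,\qquad X_{\mathcal S}w\le0. \tag{1}$$
Here $y$ is any fixed vector with positive entries, and vector inequalities hold entrywise. Write $M=N-C$.

We call the patterns *independent* if all their entries are independent standard Gaussians. Almost surely, $y$ is outside the span of any $C-1$ columns of $X_{\mathcal C}$. A solution with $C$ nonzero weights is therefore an exact $L^0$ minimizer, and we call it a *minimal network*.

Running times count operations on real numbers, including Gaussian sampling and the evaluation of elementary functions. "With high probability" means with probability tending to one.

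**Theorem 1.** *Let the patterns be independent, and let $N\to\infty$ with $C\ge(\ln N)^2$ and $M\to\infty$. Fix $\varepsilon\in(0,1)$.*

*(a) There is $c=c(\varepsilon)>0$ such that, if $S\le c\,C\ln(N/C)$, a randomized polynomial-time algorithm finds a minimal network with probability at least $1-\varepsilon$ for large $N$. If $S\ge3C\ln(N/C)$, then with high probability no minimal network exists.*

*(b) Suppose $C/N\to0$. If $S\le(1-\varepsilon)C\log_2(N/C)$, a randomized polynomial-time algorithm finds a minimal network with high probability. If $S\ge(1+\varepsilon)C\log_2(N/C)$, then with high probability none exists.*

*(c) Suppose $M\le N/\ln N$. If $S\le(2-\varepsilon)M$, sequential elimination by $Q$-critical values, for the cost defined in Section VI, finds a minimal network with high probability. If $S\ge(2+\varepsilon)M$, then with high probability (1) has no solution at all.*

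Part (b) extends to correlated patterns. The number $S$ is replaced by a quantity $I$, defined in Section IV, which is minus the logarithm of the solid angle allowed by the inequalities.

**Theorem 2.** *Let the $N$ columns of the pattern matrix be independent $\mathcal N(0,\Sigma)$ vectors, where $\Sigma$ is known and has condition number at most a fixed $\chi$. Let $C/N\to0$ with $C\ge(\ln N)^2$, and fix $\varepsilon\in(0,1)$. If $I\le(1-\varepsilon)C\ln(N/C)$, a randomized polynomial-time algorithm finds a minimal network with high probability. If $I\ge(1+\varepsilon)C\ln(N/C)$, then with high probability none exists.*

The result for $L^1$ minimization is exact at every size.

**Theorem 3.** *For independent patterns with $C+S\le N$, the minimizer of $\|w\|_1$ over (1) is almost surely unique. Its number of nonzero weights has the law $C+\mathrm{Binomial}(S,1/2)$. In particular, it is a minimal network with probability $2^{-S}$.*

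Near the threshold in Theorem 1(b), $L^1$ minimization thus uses about $\frac12\log_2(N/C)$ times as many synapses as are needed.

Below, $|\cdot|$ denotes the Euclidean or operator norm, $\mathbf 1$ the all-ones vector, and $(\cdot)_+$ the entrywise positive part. The letter $A$ denotes positive constants that depend only on $\varepsilon$ and $\chi$ and may change between occurrences.

## IV. Solution space

### A. A homogeneous form

Scale $\Sigma$ so that its spectrum lies in $[1/\chi,1]$. Since $w$ can be rescaled, it suffices to make $X_{\mathcal C}w$ a positive multiple of $y$.

Split each column of the pattern matrix into two parts. The first, $x_\perp\in\mathbb R^{C-1}$, is the component of its $\mathcal C$-block orthogonal to $y$. The second, $\tilde x\in\mathbb R^{d}$ with $d=S+1$, consists of minus the component along $y$, followed by the $\mathcal S$-block.

Put $z=\tilde x-\mathbb E[\tilde x\mid x_\perp]$. This Gaussian vector is independent of $x_\perp$. Its covariance $\Gamma$ is a Schur complement of $\Sigma$ in an orthonormal basis, so its spectrum also lies in $[1/\chi,1]$.

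Let $Y$ have the whitened vectors $x_\perp$ as its columns, and let $Z$ have the vectors $z$ as its columns. Then $Y$ is standard Gaussian and independent of $Z$. Every solution of (1) satisfies $Yw=0$ and $Zw\le0$. Conversely, any $w$ with
$$Yw=0,\qquad Zw<0 \tag{2}$$
has a positive multiple that solves (1).

Define
$$I=-\ln\Pr(z\le0).$$
For independent patterns, $\Gamma=\mathrm{Id}$ and $I=(S+1)\ln2$. In general,
$$\frac{d}{4\pi\chi}\le I\le d\ln(2\sqrt\chi). \tag{3}$$
For the lower bound, $\sum_\mu(z_\mu)_+$ is a $\sqrt d$-Lipschitz function of a standard Gaussian vector, with mean at least $d/\sqrt{2\pi\chi}$. Gaussian concentration bounds the probability that it vanishes. For the upper bound, the density of $z$ is at least $\chi^{-d/2}$ times that of $\mathcal N(0,\mathrm{Id}/\chi)$.

### B. When no minimal network exists

Fix a set $T$ of $C$ inputs. The kernel of $Y_T$ is almost surely a line. If $u$ is a unit vector on it, then $Z_Tu\sim\mathcal N(0,\Gamma)$. Hence
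$$\Pr(\text{a minimal network exists})\le2\binom NCe^{-I}. \tag{4}$$
Since $\ln\binom NC\le C\ln(eN/C)$, this proves the negative statements in Theorems 1(b) and 2.

For independent patterns, $Z$ imposes $S+1$ Gaussian inequalities on $\ker Y$, which has dimension $M+1$. By fact F4,
$$\Pr(\text{(1) has a solution})\le\Pr\big(\mathrm{Binomial}(S,1/2)\le M\big). \tag{5}$$
This proves the negative statement in Theorem 1(c).

For Theorem 1(a), if $C\le N/2$ the entropy bound gives $\log_2\binom NC\le(2/\ln2)\,C\ln(N/C)$, so (4) applies. If $C\ge N/2$, concavity gives $C\ln(N/C)\ge M\ln2$. Then $S\ge3M\ln2>2.07M$, so (5) applies.

## V. Minimum $L^1$ norm

We prove Theorem 3. For a set $\mathcal B$ of silent patterns, let $w_{\mathcal B}$ minimize $\|w\|_1$ subject to $X_{\mathcal C}w=y$ and $X_{\mathcal B}w=0$. Write $\mathcal R=\mathcal C\cup\mathcal B$. A basic solution of this linear program is supported on a set $T$ of $C+|\mathcal B|$ inputs, and its multipliers are $\alpha=(X_{\mathcal R,T}^{\mathsf T})^{-1}\operatorname{sign}(w_T)$.

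Almost surely, the following hold for every $T$ and every sign vector:

- all entries of $w_T$ and of $\alpha$ are nonzero;
- no entry of $X_{\mathcal R}^{\mathsf T}\alpha$ outside $T$ equals $\pm1$;
- $x^\mu\cdot w\ne0$ for $\mu\notin\mathcal R$.

Indeed, each failure is the vanishing of a nonzero polynomial in the patterns. Thus $w_{\mathcal B}$ and its multipliers are unique, and $w_{\mathcal B}$ has $C+|\mathcal B|$ nonzero entries.

Let $E_{\mathcal B}$ be the event that $\alpha_\mu<0$ for all $\mu\in\mathcal B$ and $x^\mu\cdot w_{\mathcal B}<0$ for all other silent patterns. On this event, every solution $w$ of (1) satisfies
$$\|w\|_1\ge\alpha\cdot X_{\mathcal R}w\ge\alpha_{\mathcal C}\cdot y=\|w_{\mathcal B}\|_1 ,$$
and equality forces $X_{\mathcal B}w=0$. So $w_{\mathcal B}$ is the unique minimizer over (1), and $\mathcal B$ is its set of active inequalities. The events $E_{\mathcal B}$ are therefore disjoint.

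Replacing one silent pattern by its negative leaves $w_{\mathcal B}$ unchanged and reverses exactly one of the $S$ signs that define $E_{\mathcal B}$. This operation preserves the law of the patterns, so $\Pr(E_{\mathcal B})=2^{-S}$. The active set is thus a uniformly random subset of the silent patterns. ∎

## VI. Eliminating synapses by their $Q$-critical values

We now prove the positive statement in Theorem 1(c). We may assume $S\ge1$, since for $S=0$ any $M$ deletions succeed.

### A. The rule

Let $w_{\rm lin}$ be the least-norm solution of $X_{\mathcal C}w=y$. Let $\hat w$ be the unit vector in $\ker X_{\mathcal C}$ that maximizes the margin $\min_{\mu\in\mathcal S}(-x^\mu\cdot\hat w)$. By F4, this margin is at least some $\kappa_0(\varepsilon)>0$ with high probability, and $\hat w$ is then found by a convex quadratic program. We use the off-centered cost
$$Q(w)=|w-b|,\qquad b=N|w_{\rm lin}|\,\hat w .$$

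The $Q$-critical value of a surviving synapse is the least cost of a solution in which that synapse and all previously deleted ones vanish. We delete the synapse with the lowest value, breaking ties by index, and recompute. We do this $M$ times.

### B. Signs are preserved

First run the rule with the inequalities ignored. Let $\mathcal A_k$ be the affine space of solutions of $X_{\mathcal C}w=y$ after $k$ deletions. It has dimension $M-k$ almost surely. Let $w_k$ be the projection of $b$ onto it. By Pythagoras,
$$Q_{{\rm cr},p}^2=|w_k-b|^2+\operatorname{dist}\big(w_k,\ \mathcal A_k\cap\{w^p=0\}\big)^2 .$$
So $w_{k+1}$ is a nearest point to $w_k$ in $\mathcal A_k$ at which a surviving weight vanishes.

No surviving weight can pass through zero strictly between $w_k$ and $w_{k+1}$. While a surviving weight is zero, all steps have length zero. Hence no entry of any $w_k$ has the opposite sign to the corresponding entry of $w_0=b+w_{\rm lin}$.

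All the $w_k$ lie in $\ker Y$, which is distributed as the range of an $N\times(M+1)$ standard Gaussian matrix $G$. For nonzero $a,a'$, the double wedge $\{g:(g\cdot a)(g\cdot a')<0\}$ has Gaussian measure $\angle(a,a')/\pi$. These wedges have VC dimension $O(M)$.

By F3, with high probability every pair for which $Ga$ and $Ga'$ have no opposite signs satisfies $\angle(a,a')\le A(M/N)\ln(N/M)$. By F1, $G$ has condition number at most $2$ with high probability. Since $\angle(w_0,\hat w)\le1/N$, we obtain
$$\angle(w_k,\hat w)\le\delta:=A\,\frac{\ln\ln N}{\ln N}\qquad\text{for all }k. \tag{6}$$

### C. The inequalities remain slack

Give $\ker X_{\mathcal C}$ a uniformly random orthonormal frame $O$. The matrix $X_{\mathcal S}O$ is standard Gaussian and independent of $(X_{\mathcal C},O)$. It determines $\hat u=O^{\mathsf T}\hat w$.

Condition on this matrix. Multiplying $O$ on the right by an orthogonal matrix that fixes $\hat u$ preserves the law of $(X_{\mathcal C},O)$. It also leaves every $w_k$ unchanged, because $w_k$ depends only on $X_{\mathcal C}$ and $\hat w$. The part of $O^{\mathsf T}w_k$ orthogonal to $\hat u$ therefore has a uniformly random direction.

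With high probability, all rows of $X_{\mathcal S}O$ have norm at most $2\sqrt M$. Concentration on the sphere and a union bound over $O(M^2)$ pairs show that their projections on these directions are all at most $A\sqrt{\ln M}$ in absolute value. The same bound holds for the standard Gaussians $x^\mu\cdot w_{\rm lin}/|w_{\rm lin}|$. Together with (6), this gives
$$x^\mu\cdot w_k/|w_k|\le-\kappa_0\cos\delta+A\delta\sqrt{\ln M}<0$$
for every silent pattern and every $k$.

Restoring the inequalities can only raise critical values, and we have just shown that it leaves the chosen value unchanged at each step. The actual rule therefore makes the same deletions. It ends at $w_M$, which is a minimal network. ∎

## VII. Growing a minimal network

In the sparse limit we add inputs instead of deleting them. The following statement gives the positive parts of Theorems 1(b) and 2.

**Proposition 4.** *Fix $\varepsilon\in(0,1)$ and $\chi\ge1$. Let $Y$ be a $(C-1)\times N$ standard Gaussian matrix. Let $Z$ be an independent $d\times N$ matrix with independent $\mathcal N(0,\Gamma)$ columns, where $\Gamma$ is known and has spectrum in $[1/\chi,1]$. Put $L=\ln(N/C)$, and suppose that $L\le\sqrt C$ and $I\le(1-\varepsilon)CL$. Then a randomized polynomial-time algorithm finds a solution of (2) with at most $C$ nonzero entries. Its success probability tends to one as $L\to\infty$, uniformly in $C$, $d$ and $\Gamma$.*

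Throughout this section, $o(1)$ refers to this limit. Set
$$D=CL,\qquad\theta=(\ln L)^{-2},\qquad\lambda^2=2(1-\theta)L .$$
By (3), $d\le AD$.

### A. Recruiting inputs

The algorithm examines inputs one at a time and never returns to a rejected one. To *recruit along a unit vector $g$ at level $\lambda$* is to scan until an input satisfies
$$g\cdot\Gamma^{-1/2}z\in[\lambda,\lambda+1].$$
The component of $\Gamma^{-1/2}z$ orthogonal to $g$ and the input's $Y$-column remain independent and standard Gaussian. The expected length of the scan is at most $A\lambda e^{\lambda^2/2}=o(N/C)$.

Later we impose two independent tests at level $\lambda/2$. This costs at most $A\lambda^2e^{\lambda^2/4}=o(N/C)$ inputs per recruit. The expected number of recruits will be $O(C)$, so the expected number of inputs examined is $o(N)$. We may therefore analyze the algorithm as if the supply were unlimited.

### B. Steering the silent responses

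This stage uses only $Z$. Let $\xi$ denote a standard Gaussian vector in $\mathbb R^d$, and define
$$\mathcal O=\{u:\Gamma^{1/2}u\le-\theta\mathbf 1\},\qquad h_t(u)=-\ln\Pr(u+\sqrt t\,\xi\in\mathcal O).$$
The function $h_t$ is convex by F2. Differentiation gives
$$\nabla h_t(u)=-t^{-1/2}\,\mathbb E[\xi\mid u+\sqrt t\xi\in\mathcal O],\qquad 0\preceq\nabla^2h_t\preceq\mathrm{Id}/t. \tag{7}$$
A separating half-space gives $h_t(u)\ge\operatorname{dist}(u,\mathcal O)^2/(2t)$.

The margin $\theta$ costs little. Let $\mathcal K=\{u:\Gamma^{1/2}u\le0\}$ and $\bar\xi=\mathbb E[\xi\mid\xi\in\mathcal K]$. For any $v$, a change of variables and Jensen's inequality give
$$\Pr(\xi+v\in\mathcal K)\ge\exp\big(-I+v\cdot\bar\xi-|v|^2/2\big).$$
Taking $v=\bar\xi$ shows that $|\bar\xi|^2\le2I$. Taking $v=\theta\Gamma^{-1/2}\mathbf 1$ then shows that
$$h_1(0)\le I+o(D). \tag{8}$$

Put $t_k=(1-\theta)^k$, $R=\lceil2\theta^{-1}\ln L\rceil$ and $u_0=0$. For $k=0,\dots,R-1$, do the following.

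1. Let $f(x)=h_{t_{k+1}}(u_k+\sqrt{\theta t_k}\,x)$. Compute a vector $a_k$ with $|a_k+\nabla f(0)|\le\theta\sqrt D$.
2. Recruit $n_k=\lfloor|a_k|^2/\lambda^2\rfloor+1$ inputs along $g=a_k/|a_k|$ at level $\lambda$. If $a_k=0$, use any $g$.
3. Give each recruit the weight $\sqrt{\theta t_k/n_k}$, and let $u_{k+1}=\Gamma^{-1/2}Zw$.

By (7), step 1 asks for the mean of a Gaussian restricted to a polyhedron. This law is log-concave with covariance at most $\mathrm{Id}$. Polynomially many approximate samples (F5) give the required accuracy with failure probability $o(1/R)$. In the analysis we replace any inaccurate estimate by the exact value.

**Lemma 5.** *With high probability, $h_{t_R}(u_R)+\frac12\sum_k|a_k|^2\le I+o(D)$.*

*Proof.* Condition on the past at step $k$, and write $a=a_k$ and $n=n_k$. Then $u_{k+1}=u_k+\sqrt{\theta t_k}\,x$, where
$$x=(\mathrm{Id}-gg^{\mathsf T})\xi+\rho g,\qquad \lambda\sqrt n\le\rho\le(\lambda+1)\sqrt n .$$
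In particular, $|a|\le\rho\le|a|+|a|/\lambda+\lambda+1$. We can write $x=\xi+a+\Delta g$ with $\Delta=\rho-|a|-g\cdot\xi$. Since $1/\lambda\le\theta$ and $\lambda^2\le\theta^2D$ for large $L$,
$$\mathbb E\Delta^2\le A\theta^2(D+|a|^2).$$

Let $\varphi(x)=f(x)-f(0)+a\cdot x$. This function is convex, its Hessian is at most $2\theta\,\mathrm{Id}$, and $|\nabla\varphi(0)|\le\theta\sqrt D$. Therefore
$$J:=\mathbb E|\nabla\varphi(\xi+a)|^2\le A\theta^2(D+|a|^2).$$

Adding independent Gaussians and changing variables,
$$e^{-h_{t_k}(u_k)}=\mathbb Ee^{-f(\xi)}=e^{-f(0)+|a|^2/2}\,\mathbb Ee^{-\varphi(\xi+a)} .$$
By F2, it follows that
$$h_{t_k}(u_k)\ge f(0)-\tfrac12|a|^2+\mathbb E\varphi(\xi+a)-\tfrac12J .$$
On the other hand, $a\cdot x=|a|\rho\ge|a|^2$, so
$$h_{t_{k+1}}(u_{k+1})=f(x)\le f(0)-|a|^2+\varphi(x).$$
Subtracting gives
$$h_{t_{k+1}}(u_{k+1})+\tfrac12|a|^2\le h_{t_k}(u_k)+\eta_k, \tag{9}$$
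where
$$\eta_k=|\varphi(x)-\varphi(\xi+a)|+|\varphi(\xi+a)-\mathbb E\varphi(\xi+a)|+\tfrac12J .$$

The first term is at most $|\Delta||\nabla\varphi(\xi+a)|+\theta\Delta^2$. The second has mean at most $\sqrt J\le1+J$, by the Poincaré inequality. Thus
$$\mathbb E[\eta_k\mid\text{past}]\le A\theta^2(D+|a_k|^2).$$

Now sum (9) over $k$ and take expectations, which are finite because each $\nabla h_t$ is Lipschitz. Since $h\ge0$, $A\theta^2\le1/4$ and $R\theta^2=o(1)$, we get $\mathbb E\sum_k|a_k|^2\le AD$. Consequently $\mathbb E\sum_k\eta_k=o(D)$. Markov's inequality, (8) and (9) finish the proof. ∎

By Lemma 5, with high probability this stage uses at most
$$R+\sum_k|a_k|^2/\lambda^2\le(1-\varepsilon+o(1))C$$
inputs. We abort if it would use more than $C_1=\lceil(1-\varepsilon/2)C\rceil$. Otherwise we add unexamined inputs with weight zero, to obtain a set $T$ of exactly $C_1$ inputs.

Call the resulting weights $w_*$. They satisfy $|w_*|^2=1-t_R$, and $t_R\le L^{-2}$. Lemma 5 also gives, with high probability,
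$$|(Zw_*+\theta\mathbf 1)_+|\le\operatorname{dist}(u_R,\mathcal O)\le\sqrt{2t_RD}\le\sqrt{2C/L}. \tag{10}$$

We need one estimate on the rows of $Z_T$. Let $\tau_\mu$ be the norm of row $\mu$ divided by $\sqrt C$. Each column of $Z_T$ is a vector of norm at most $\lambda+1$, plus a conditionally centered Gaussian vector with covariance at most $\mathrm{Id}$. The first parts contribute at most $A(\lambda+1)^6$ to $\sum_\mu\tau_\mu^6$. By Jensen's inequality, the second parts contribute at most $Ad$ in expectation. Since $L^2\le C$,
$$\mathbb E\sum_\mu\tau_\mu^6\le AD. \tag{11}$$
Here and below, expectations are restricted to runs that have not aborted.

### C. Refitting the equalities

The second stage maintains weights $w$ and a subspace $V$ of weight directions that may be refitted. The matrix $Y$ is injective on $V$, and the residual $e=Yw$ lies in $\mathcal G=(YV)^\perp$. We write $j=\dim\mathcal G$ for the number of unsolved equalities.

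Let $B$ be the matrix that vanishes on $\mathcal G$ and satisfies $BYv=Zv$ for $v\in V$. Put $\sigma_\mu^2=1+|B_\mu|^2$, where $B_\mu$ is row $\mu$ of $B$. This number measures how strongly refitting disturbs inequality $\mu$.

Suppose that we add the $n$ columns of a matrix $U$ to $V$. Set
$$H=P_{\mathcal G}YU,\qquad F=ZU-BYU,\qquad\beta=-H^+e,$$
where $P_{\mathcal G}$ is orthogonal projection and $H^+$ is the pseudoinverse. The matrix $H$ will always have full column rank.

We add $U\beta$ to $w$, and then subtract the element of $V$ that cancels the component of $YU\beta$ in $YV$. With primes denoting the new values,
$$e'=e+H\beta,\qquad Zw'=Zw+F\beta,\qquad B'=B+FH^+,\qquad j'=j-n. \tag{12}$$
The formula for $B'$ is checked separately on $YV$, on the columns of $YU$, and on $\mathcal G'$.

### D. One round of repair

A round takes a margin $\kappa>0$ and a number $n$, with either $j=n=1$ or $\varepsilon j/5\le n\le j/2$. Let $v=(Zw+\kappa\mathbf 1)_+$. The round requires
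$$e\ne0,\qquad|v|\le|e|/(2\sqrt\chi). \tag{13}$$

Put $\hat e=e/|e|$ and $g=-\Gamma^{-1/2}v/|\Gamma^{-1/2}v|$. If $v=0$, use $\mathbf 1$ in place of $v$ when defining $g$. Recruit $n$ inputs whose columns $Y_i$ and $Z_i$ pass both of the tests
$$s_i:=g\cdot\Gamma^{-1/2}Z_i\in[\tfrac\lambda2,\tfrac\lambda2+1],\qquad \tilde s_i:=-\hat e\cdot Y_i\in[\tfrac\lambda2,\tfrac\lambda2+1].$$
Let $U$ consist of their coordinate directions.

Then $H=-\hat e\,\tilde s^{\mathsf T}+H_0$, where $H_0$ is a $(j-1)\times n$ standard Gaussian matrix in the part of $\mathcal G$ orthogonal to $\hat e$. If $j>1$, discard and redraw the whole group until
$$(n/A_0)\,\mathrm{Id}\preceq H_0^{\mathsf T}H_0\preceq A_0n\,\mathrm{Id}. \tag{14}$$
For a suitable $A_0(\varepsilon)$, each attempt succeeds with probability at least one half. This follows from F1 for large $j$, and from almost sure full rank for the finitely many remaining sizes. The redrawing affects only the law of $H_0$. Finally, apply (12).

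**Lemma 6.** *Let $\omega=|e|/(\lambda\sqrt n)$. Conditionally on the past, a round has the following properties.*

*(i) If $j>1$, then $|e|/(A\lambda)\le|e'|\le A|e|/\lambda$. If $j=1$, then $e'=0$.*

*(ii) $Zw'\le-\kappa\mathbf 1+\nu$, where $\mathbb E\nu_\mu^6\le A\sigma_\mu^6\omega^6$.*

*(iii) $\mathbb E(\sigma'_\mu)^6\le A\sigma_\mu^6$.*

*Proof.* For $j>1$,
$$|e'|^2=\min_\beta\big[(|e|-\tilde s\cdot\beta)^2+|H_0\beta|^2\big]=\frac{|e|^2}{1+\tilde s^{\mathsf T}(H_0^{\mathsf T}H_0)^{-1}\tilde s}.$$
By (14), the denominator lies between $\lambda^2/A$ and $A\lambda^2$. This proves (i). Each of the two squares is at most $|e'|^2$ at the minimizer, and $H^{\mathsf T}H\succeq H_0^{\mathsf T}H_0$. Hence
$$|\beta|\le A\omega,\qquad\tilde s\cdot\beta\ge(1-A/\lambda)|e|,\qquad|H^+|\le A/\sqrt n .$$
For $j=1$ we have $\beta=|e|/\tilde s_1$, and the same bounds hold.

Next write $F=\Gamma^{1/2}g\,s^{\mathsf T}+F_0$. The tests do not involve the components of the new $Y$-columns in $YV$. So, given $H$ and $s$, the entries of row $\mu$ of $F_0$ are independent centered Gaussians with variance at most $\sigma_\mu^2$.

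Since $|s-\tilde s|\le\sqrt n$, condition (13) gives
$$s\cdot\beta\ge\tilde s\cdot\beta-\sqrt n\,|\beta|\ge|e|/2\ge|\Gamma^{-1/2}v| .$$
Thus $\Gamma^{1/2}g\,(s\cdot\beta)\le-v$ entrywise. Since $Zw-v\le-\kappa\mathbf 1$, property (ii) holds with $\nu=F_0\beta$.

Finally, $\tilde s^{\mathsf T}H^+=-\hat e^{\mathsf T}HH^+$ has norm at most one, so $|s^{\mathsf T}H^+|\le1+\sqrt n\,|H^+|\le A$. By (12),
$$\sigma'_\mu\le\sigma_\mu+A+A|(F_0)_\mu|/\sqrt n .$$
Taking sixth moments and using $\sigma_\mu\ge1$ proves (iii). ∎

The residual therefore shrinks by a factor of order $\lambda$, while the sensitivity to refitting grows only by a constant factor. To check (13) from one round to the next, we use the inequality
$$(\nu_\mu-t)_+^2\le\nu_\mu^6/t^4\qquad(t>0). \tag{15}$$

### E. Reusing the steering inputs

Start the second stage with $w=w_*$ and $V=\{0\}$. The first stage did not look at $Y$, so $\sqrt C/2\le|Yw_*|\le2\sqrt C$ with high probability. We abort if this estimate or (10) fails. Otherwise (13) holds with $\kappa=\theta$.

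Perform one round with $n=\lfloor\varepsilon C/4\rfloor$. In this round $\omega\le A/\lambda$, and afterwards $|e|$ is of order $\sqrt C/\lambda$.

Now let $U$ be an orthonormal basis for the vectors supported on $T$ and orthogonal to $w_*$. So far the algorithm has used $Y_T$ only through $Yw_*$. Hence $YU$ is standard Gaussian and independent of the past. Apply (12) to these $C_1-1$ directions, without recruiting any input. This leaves
$$j_1=C-C_1-\lfloor\varepsilon C/4\rfloor\ge\varepsilon C/5$$
unsolved equalities.

With high probability, $|H^+|\le A/\sqrt C$ by F1. Also $|e'|\ge|e|/A$ with high probability, because $e'$ is the projection of $e$ onto a uniformly random subspace of dimension $j_1$. We abort if either bound fails.

These two events are invariant under rotating the columns of $H$. On them, $\beta$ has a rotation-invariant law and norm at most $A/\lambda$. Moreover, $BYU$ is Gaussian and independent of $H$. Consequently, given the past,
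$$\mathbb E(F\beta)_\mu^6\le A\lambda^{-6}(\tau_\mu^6+\sigma_\mu^6),\qquad\mathbb E(\sigma_\mu')^6\le A(\tau_\mu^6+\sigma_\mu^6).$$

Combining this with Lemma 6 and (11), we reach a state in which $Zw\le-\theta\mathbf 1+\nu$ and
$$\mathbb E\sum_\mu\nu_\mu^6\le AD\lambda^{-6},\qquad\mathbb E\sum_\mu\sigma_\mu^6\le AD,\qquad\frac{\sqrt C}{A\lambda}\le|e|\le\frac{A\sqrt C}{\lambda}. \tag{16}$$
By (15) and Markov's inequality, condition (13) holds with $\kappa=3\theta/4$, except with probability at most $AL\lambda^{-4}\theta^{-4}=o(1)$.

### F. Removing the residual exactly

For $r=1,2,\dots$, perform a round with
$$\kappa_r=\theta\,(1/2+2^{-r-1}),\qquad n_r=\max(1,\lfloor j_r/2\rfloor),\qquad j_{r+1}=j_r-n_r .$$
Stop when no equality remains, and abort if (13) ever fails.

We have $n_r\ge2^{-r}C/A$. By (16) and Lemma 6, at the start of round $r$,
$$\omega\le(A/\lambda)^{r+1},\qquad\mathbb E\sum_\mu\sigma_\mu^6\le A^rD .$$

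Suppose round $r$ is not the last. Then $|e'|^2\ge n_r\omega^2/A$. The margin drops by $\theta2^{-r-2}$, so (15) shows that the next violation $v'$ satisfies
$$\mathbb E\big[|v'|^2\mid\text{past}\big]\le A\,16^r\theta^{-4}\omega^6\sum_\mu\sigma_\mu^6 .$$
Apply Markov's inequality conditionally, and then average. The probability that (13) first fails after round $r$ is at most
$$A^{r+1}\theta^{-4}L\,\lambda^{-4(r+1)} .$$
These bounds sum to $o(1)$.

After the last round, $Yw=0$. Its index $r$ satisfies $2^r\ge j_1$, so $C\le A2^r$. Therefore
$$\Pr\big(\max_\mu\nu_\mu\ge\theta/2\big)\le A^{r+1}\theta^{-6}\lambda^{-6(r+1)}CL=o(1).$$
Since $\kappa_r>\theta/2$, we obtain $Zw<0$ with high probability.

The inputs kept number $C_1+\lfloor\varepsilon C/4\rfloor+j_1=C$. Apart from the sampling in the first stage, the algorithm consists of one scan of the inputs and $O(\ln C)$ least-squares problems. This proves Proposition 4. ∎

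## VIII. Generalization to all densities

It remains to prove the positive statement in Theorem 1(a). We use the correlated case of Proposition 4, even though the original patterns are independent.

Choose $L_0\ge1$ such that Proposition 4, with $\chi=9$ and $I\le CL/2$, has failure probability at most $\varepsilon/2$ whenever $L\ge L_0$. If $\ln(N/C)\ge L_0$, the proposition applies directly for small $c$. Otherwise $C\ln(N/C)\le\min(L_0C,M)$. It then suffices to treat $d\le c'C'$, where $c'$ is a small absolute constant and
$$C'=\lfloor\min(C/2,\ e^{-L_0}M)\rfloor\to\infty .$$

Let $T$ be the first $C-C'$ inputs, which we use only for refitting. Put $B=Z_TY_T^+$, and let $\mathcal G$ be the orthogonal complement of the range of $Y_T$. It has dimension $C'-1$. On $N'=\lceil e^{L_0}C'\rceil$ of the other inputs, define
$$Y'=P_{\mathcal G}Y,\qquad Z'=Z-BY .$$
Given the columns in $T$, these matrices are independent. The first is standard Gaussian on $\mathcal G$, and the second has independent Gaussian columns with covariance $\Gamma'=\mathrm{Id}+BB^{\mathsf T}$.

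Suppose that $w'$ has at most $C'$ nonzero entries and satisfies $Y'w'=0$ and $Z'w'<0$. Assigning the weights $-Y_T^+Yw'$ to $T$ gives a solution of (2) with at most $C$ nonzero entries.

We must check that $\Gamma'$ is well conditioned. Write $BB^{\mathsf T}=Z_TWZ_T^{\mathsf T}$ with $W=(Y_T^{\mathsf T}Y_T)^{-1}$. By F1, $|W|=O(C/C'^2)$ with high probability.

The reciprocal of each diagonal entry of $W$ is the squared distance from one column of $Y_T$ to the span of the others. It is chi-squared with $C'$ degrees of freedom. By Markov's inequality, with high probability at least half of these reciprocals are at most $2C'$. Thus $\operatorname{tr}W\ge C/(8C')$, and $\operatorname{tr}W/|W|$ is at least an absolute constant times $C'$.

For small $c'$, fact F1 now places all singular values of $Z_TW^{1/2}$ between $\frac12\sqrt{\operatorname{tr}W}$ and $\frac32\sqrt{\operatorname{tr}W}$, with high probability. So $\Gamma'$ has condition number at most $9$. By (3), its value of $I$ is at most $d\ln6\le C'L_0/2$. After rescaling $Z'$, Proposition 4 applies to the reduced problem. ∎

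## IX. Discussion

For Gaussian patterns, the dimension count suggested in [2] is exact up to a number of silent responses of order $C\ln(N/C)$. What limits it depends on the density. In a sparse network, the limit is the information carried by the choice of inputs. In a very dense one, it is the existence of any solution. In both limits, a polynomial-time algorithm reaches the threshold to leading order.

The results also bear on structural prediction. Below the threshold of Theorem 1(b), we can run the algorithm separately on two halves of the inputs and obtain minimal networks with no synapse in common. For responses unrelated to the inputs, economy of wiring alone therefore makes no synapse certain. Theorem 3 shows, in addition, that the $L^1$ minimizer can greatly overstate how many synapses a set of responses requires.

Several questions remain open. Our constant at intermediate densities is not sharp, and it does not decide the case $C=S=N/3$ used in the simulations of [2]. Our elimination theorem uses a cost centered well inside the inequalities, and it does not cover the cost centered at the origin. We have not treated biases, non-Gaussian rates or noisy responses. Finally, our comparison with $L^1$ concerns prescribed responses. We do not address how much data is needed to recover a hidden sparse weight vector.

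## Appendix: Standard facts

**F1. Gaussian matrices** [17,18]. Let $G$ be an $a\times b$ standard Gaussian matrix with $a\ge b$.

- Its singular values lie within $\sqrt a\pm(\sqrt b+t)$ with probability at least $1-2e^{-t^2/2}$.
- For an absolute $c>0$, its least singular value is at least $c(\sqrt a-\sqrt{b-1})$ with probability at least $1-2^{-(a-b+1)}-e^{-ca}$.
- For a fixed positive definite $W$, the singular values of $W^{1/2}G$ lie within $\sqrt{\operatorname{tr}W}\pm O\big(|W|^{1/2}(\sqrt b+t)\big)$ with probability at least $1-2e^{-t^2}$.

**F2. Convexity** [19,20]. The Gaussian measure of a translate of a convex set is log-concave in the translation. For a smooth convex $\psi$ with Lipschitz gradient and a standard Gaussian $\xi$,
$$\operatorname{Var}\psi(\xi)\le\mathbb E|\nabla\psi(\xi)|^2,\qquad\mathbb E\psi(\xi)+\ln\mathbb Ee^{-\psi(\xi)}\le\tfrac12\mathbb E|\nabla\psi(\xi)|^2 .$$
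The first is the Gaussian Poincaré inequality. The second is the Bakry–Émery logarithmic Sobolev inequality for the measure proportional to $e^{-\psi(x)-|x|^2/2}$, applied to the relative entropy of the standard Gaussian with respect to that measure.

**F3. Random samples** [21]. For a class of sets of VC dimension at most $v\le N/2$, a sample of $N$ independent points meets every member of probability at least $c_1(v/N)\ln(N/v)$, except with probability at most $e^{-v}$. Here $c_1$ is absolute.

**F4. Random half-spaces** [22,23]. Let $g_1,\dots,g_d$ be independent standard Gaussians in $\mathbb R^n$. A nonzero $u$ with all $g_\mu\cdot u\le0$ exists with probability $\Pr(\mathrm{Binomial}(d-1,1/2)\le n-1)$. If $d\le(2-\varepsilon)n$ and $n\to\infty$, then with high probability some unit vector $u$ has all $g_\mu\cdot u\le-\kappa_0(\varepsilon)<0$.

**F5. Sampling** [24]. A Gaussian restricted to an explicitly given polyhedron with nonempty interior can be sampled to total variation error $\eta$ in randomized polynomial time. The polynomial is in the dimension, the number of inequalities, $\ln(1/\eta)$, and the logarithms of the relevant inner and outer radii. In our application these radii are polynomially bounded with high probability, because the polyhedra are translates of a well-conditioned cone.
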